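\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sinc}{\operatorname{sinc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Model-Blind Signal Reconstruction: Point Sampling of Nonlinear Bandlimited Models Above Twice Their Dimension Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

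\begin{abstract}
We study the recovery of real bandlimited signals from point samples when the signals belong to a general, possibly nonlinear, model. A model is a uniformly bounded, translation-invariant set of signals with a common bandwidth. Its dimension rate is its metric entropy per second and per bit of precision, where the number of bits is a small multiple of the window length. For any countable family of models, we prove that one arbitrarily small perturbation of the uniform grid has the following property. Every subset of lower Beurling density above $2d$ determines every signal of every model in the family with dimension rate at most $d$, without knowledge of the model. Recovery is H\"older stable in the supremum norm, with a model-dependent exponent, and uses windows of logarithmic length. For general models the factor two cannot be lowered, and H\"older stability cannot be replaced by Lipschitz stability. When the density exceeds the dimension rate of the normalized differences, we obtain Lipschitz stability in energy, and a multi-coset sampler with real offsets suffices. Thus the factor two found by Mishali and Eldar for multi-band signals is an instance of a general sampling theorem.
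\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\IEEEPARstart{T}{he} classical sampling theorem ties the sampling rate to a single property of a signal, its highest frequency. Many signals have far fewer degrees of freedom than this frequency suggests. One would like those degrees of freedom to determine the rate.

For multi-band signals they do. Landau \cite{Landau} showed that stable sampling needs a rate no smaller than the measure of the spectrum. Feng and Bresler \cite{FB} proposed sampling and reconstruction without knowledge of the band locations. Mishali and Eldar \cite{ME}, building on Lu and Do \cite{LuDo}, proved that blind recovery of all such signals needs twice the Landau rate, and gave reconstruction methods for multi-coset samples. Olevskii and Ulanovskii \cite{OU} and Matei and Meyer \cite{MM} found single sets that stably sample every compact spectrum of measure below their density.

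The requirements in \cite{ME} are strong. The measurements are values of the signal itself, taken on a set fixed in advance. Recovery must be blind and stable, and it must succeed for every signal, with no probability model. The factor two arises because the samples must detect the difference of any two signals. This explanation does not mention bands, so we ask whether the same requirements can be met, at twice the number of degrees of freedom per second, for every signal model. Relevant models include pulse trains, frequency hopping, digital modulation, and multi-band signals distorted by an unknown amplifier. Their spectra may fill the whole Nyquist range, in which case the results above give no saving.

Earlier theories of general models give up some of these requirements. Finite-rate-of-innovation methods \cite{VMB} use a suitably designed filter before the sampler. Analog compression relates the measurement rate to information dimension \cite{WV,JP,GS2} or to metric mean dimension \cite{GS1}, but it allows general block encoders and an exceptional set of signals. Lim and Franceschetti \cite{LF} connect blind sensing with fractal dimension for multi-band signals and general linear measurements. For a compact set of \emph{finite} dimension, a generic linear map into more than twice that many dimensions is injective \cite{Mane,SYC}, and under further conditions has a H\"older inverse \cite{HK}. Point evaluations suffice for finite-dimensional sets of analytic functions: $2r+1$ values for an analytic family with $r$ parameters \cite{Sontag}, and $16r+1$ for a set of box dimension $r$ \cite{FR,KR}; see also \cite{APSS}. An analog model, however, has new degrees of freedom in every second and is infinite dimensional.

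We answer the question for real bandlimited signals. Degrees of freedom are measured by a \emph{dimension rate} $d$, a variant of the entropy per unit time of Kolmogorov and Tikhomirov \cite{KT}. Our main result, Theorem~\ref{ThMain}, provides one perturbed grid for any given countable family of bounded, translation-invariant models. On this grid, every sampling pattern of lower density above $2d$ determines every signal of every model in the family with dimension rate at most $d$. Recovery is H\"older stable, uniformly in time. The grid plays the role that a prime period plays in multi-coset sampling, where it makes every pattern universal. Theorem~\ref{ThEnergy} gives the energy inequality of \cite{ME} under a condition on normalized differences. In particular, it determines the minimal stable point sampling rate of a frequency hopping model.

Three obstacles separate these results from a dimension count. The difference of two signals may be concentrated near one instant, so that few samples appear to test it. Its zeros may be multiple or clustered, which makes small samples more likely. Finally, independent random offsets produce arbitrarily bad stretches somewhere on the time axis. We handle the first with the logarithmic integral of a bandlimited function \cite{Koosis}. For the second we pass to derivatives, as is customary for zeros of finite order \cite{KR}, and we select the precision by a pigeonhole argument so that no constant factor is lost. For the third we use the Lov\'asz local lemma, in the way Rumyantsev and Ushakov \cite{RU} use it to avoid forbidden words.

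The results are existence theorems. The stability constants are not explicit, and the decoder performs an exhaustive search in each window. We make no claim at density exactly $2d$.

Section~\ref{SecPrelim} defines the models and the problem. Section~\ref{SecMin} proves the lower bounds, and Section~\ref{SecUniv} proves the main theorem. Section~\ref{SecRec} turns it into a reconstruction scheme. Section~\ref{SecEnergy} treats stability in energy and periodic samplers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Problem Formulation}\label{SecPrelim}

\subsection{Notation}

All signals are real valued. The unit of time is the spacing of the sampling grid; one may think of it as the Nyquist interval. We call $I_n=[n,n+1]$ the $n$th \emph{slot} and write $\|x\|_I=\sup_{t\in I}|x(t)|$. The symbol $\log$ denotes the binary logarithm, and $\sinc t=\sin(\pi t)/(\pi t)$.

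A set $R\subset\R$ is \emph{separated} if the distances between its points are bounded away from zero. Its lower Beurling density is
\[
D^-(R)=\lim_{T\to\infty}\inf_{s\in\R}\frac{|R\cap[s,s+T)|}{T}.
\]
The upper density $D^+(R)$ is defined with a supremum in place of the infimum.

Let $\cB_\sigma$ be the set of signals bounded by $1$ that extend to entire functions of exponential type at most $\sigma$. These are the signals of amplitude at most $1$ with spectrum in $[-\sigma/2\pi,\sigma/2\pi]$. For $x\in\cB_\sigma$ and real $t,s$,
\begin{equation}\label{Bernstein}
|x(t+\ii s)|\le e^{\sigma|s|},\qquad |x^{(k)}(t)|\le\sigma^k .
\end{equation}
Every entire function $f$ of type at most $\sigma$ that is bounded on $\R$ satisfies
\begin{equation}\label{Poisson}
\ln|f(t+\ii s)|\le\sigma|s|+\frac1\pi\int_\R\frac{|s|\ln|f(t')|}{s^2+(t-t')^2}\,dt',\qquad s\ne0 .
\end{equation}
These facts can be found in \cite{Boas,Koosis}.

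\subsection{Signal models}

\begin{definition}
A \emph{model} is a translation-invariant subset of $a\cB_\sigma$, for some $a,\sigma>0$.
\end{definition}

Any uniformly bounded class with a common bandwidth becomes a model once its translates are added. No linear or parametric structure is assumed.

For a set $\cZ$ of continuous functions, let $\cov(\cZ;T,j)$ be the least number of balls of radius $2^{-j}$, in the norm $\|\cdot\|_{[-T,T]}$, that cover $\cZ$. Its logarithm is the number of bits needed to describe $2T$ seconds of a signal to a precision of $j$ bits.

\begin{definition}
The \emph{dimension rate} of $\cZ$ is
\begin{equation}\label{DefDim}
d(\cZ)=\limsup_{\eps\to0}\ \limsup_{T\to\infty}\ \frac{\log\cov(\cZ;T,\eps T)}{2T\cdot\eps T}.
\end{equation}
\end{definition}

For fixed $c,\beta,\eps>0$ and large $T$ we have $\cov(\cZ;T+c,\eps T+c)\le\cov(\cZ;T',\eps T')$, where $T'=(1+\beta)T$. Hence (\ref{DefDim}) is unchanged if the window is lengthened by a constant or the radius is multiplied by a constant. It follows that
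\begin{equation}\label{DimRules}
d(a\cZ)=d(\cZ)\quad(a\neq0),\qquad d(\cZ-\cZ')\le d(\cZ)+d(\cZ').
\end{equation}

The classical counterpart of (\ref{DefDim}) is the metric mean dimension \cite{KT,LW},
\begin{equation}\label{DefKT}
\limsup_{j\to\infty}\ \limsup_{T\to\infty}\ \frac{\log\cov(\cZ;T,j)}{2Tj}.
\end{equation}
Definition (\ref{DefDim}) also counts the information carried by weak tails. Theorem~\ref{ThLower} shows that this information cannot be ignored.

We now give examples. Let $\cM$ be the real multi-band class of \cite{ME}. It consists of the finite-energy signals whose spectrum lies in at most $N$ subintervals of $[-1/2,1/2]$, each of width at most $B$. Bands on both sides of the origin are counted, and $N$ is even. Put $\cM_1=\cM\cap\cB_\pi$.

A nonzero bandlimited pulse $\varphi$ is \emph{admissible} if it is a finite sum
\begin{equation}\label{Admissible}
\varphi(t)=\sum_\nu e^{\ii\omega_\nu t}r_\nu(t),
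\end{equation}
where the $\omega_\nu$ are real and the $r_\nu$ are rational functions that are $O(|t|^{-2})$ at infinity. Raised-cosine and root-raised-cosine pulses with positive roll-off are admissible. So are pulses with a continuous, compactly supported, piecewise linear spectrum, and the products of all these with sinusoids. Fix a finite set $\Phi$ of admissible pulses and constants $\rho,b$. Let $\cP$ consist of the pulse trains
\begin{equation}\label{Train}
x(t)=\sum_k a_k\varphi_k(t-\tau_k),\qquad \varphi_k\in\Phi,\quad |a_k|\le b,
\end{equation}
in which every interval of length $T$ contains at most $\rho T+b$ of the delays $\tau_k$, counted with multiplicity.

\begin{proposition}\label{PropDim}
The following bounds hold.
\begin{enumerate}
\item $d(\cM_1)\le NB$.
\item $d(\cP)\le2\rho$. The bound becomes $\rho$ if the amplitudes are restricted to a fixed finite alphabet, or if the delays are restricted to a translate of a fixed lattice. It becomes $0$ under both restrictions.
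\item Let $\cC$ be a model and fix $r$. Let $\cC'$ consist of all signals $Q(x(t-s_1),\dots,x(t-s_r))$, where $x\in\cC$, $Q$ is a polynomial of degree at most $r$, and the coefficients of $Q$ and the delays $s_i$ lie in $[-r,r]$. Then $\cC'$ is a model and $d(\cC')\le d(\cC)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{AppDim}. Part 3 covers unknown multipath and unknown polynomial distortion. A cubic distortion can turn $N$ bands into order $N^3$ bands, but it does not increase the dimension rate.

\subsection{Problem formulation}

We seek a separated set $R$, of density as small as possible, such that the values $x(r)$, $r\in R$, determine every signal $x$ of a model. Small errors in the samples should cause small errors in $x$ at all times. We also ask for \emph{model blindness}: the same set should serve a large family of models, and the samples should determine $x$ without the information of which model produced it.

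%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Sampling Rate}\label{SecMin}

We first record what a theorem about all models cannot promise. Part 1 below is the argument of \cite{ME,LuDo}, in a form that does not assume stability.

\begin{theorem}[Lower bounds]\label{ThLower}
\mbox{}
\begin{enumerate}
\item If $2NB\le1$, no separated set $R$ with $D^+(R)<2NB$ determines all signals of $\cM_1$.
\item There is a model in $\cB_\pi$ for which (\ref{DefKT}) is zero, but whose signals are not determined by any separated set $R$ with $D^+(R)<1$.
\item There is a model $\cC\subset\cB_\pi$ with $d(\cC)=0$ such that no separated set $R$ with $D^+(R)<1$ satisfies an inequality $\|x-y\|_\R\le C\sup_{r\in R}|x(r)-y(r)|$ on $\cC$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use the interpolation theorem of Beurling and Kahane \cite{OUbook}. It states that if $R$ is separated and $D^+(R)<W$, then every square-summable sequence on $R$ is the restriction of a finite-energy function with spectrum in $[-W/2,W/2]$. Adding one point to $R$ and taking a real part, we obtain a nonzero finite-energy signal $z$, with spectrum in this interval, that vanishes on $R$.

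1) Take $W=2NB$ and split the spectrum of $z$ at the frequencies $\pm NB/2$. This writes $z=x-y$ with $x,y\in\cM$. After scaling, $x$ and $y$ are distinct members of $\cM_1$ with equal samples.

2) Take all translates of the signals $x\in\cB_\pi$ with $|x(t)|\le1/(1+|t|)$. Each exceeds $2^{-j}$ only within an interval of length $2^{j+1}$, and each is $\pi$-Lipschitz. The covering number is therefore at most $C_jT$ for $T\ge1$, and (\ref{DefKT}) vanishes. Now take $D^+(R)<W<1$. A small multiple of $z(t)\sinc((1-W)t)$ belongs to the model and has the same samples as the zero signal.

3) Let $z_1,z_2,\dots$ list the finite rational combinations of the functions $\sinc(t-n)$. Choose $c_k>0$ with $|c_kz_k(t)|\le2^{-k}/(1+|t|)$. Let $\cC$ consist of zero and all translates of the $c_kz_k$. At precision $2^{-j}$ on $[-T,T]$, only indices $k\le j$ and translations of size at most $T+2^j$ matter. Hence $\log\cov(\cC;T,j)=O(j+\log T)$ and $d(\cC)=0$. The stated inequality would give $\|z_k\|_\R\le C\sup_R|z_k|$ for every $k$. By uniform approximation it would hold for the signal $z$ obtained with $W=1$, which is impossible.
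\end{IEEEproof}

By part 1 and Proposition~\ref{PropDim}, no sampling rate below $2d$ can serve all models of dimension rate at most $d$, for any $0<d\le1/2$. We next show that every rate above $2d$ does.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universal Sampling}\label{SecUniv}

\subsection{Perturbed grids}

Fix $0<\kappa\le1/2$, as small as desired. A sequence of offsets $u\in[0,\kappa]^\Z$ defines the grid
\[
t_n=n+u_n,\qquad n\in\Z .
\]
A \emph{pattern} is a set $A\subset\Z$. It selects the separated sampling set $\{t_n:n\in A\}$, which has the same Beurling densities as $A$. We write $\Pr$ for the law under which the $u_n$ are independent and uniform on $[0,\kappa]$.

\begin{theorem}[Universal grid]\label{ThMain}
For every countable family of models there exists $u\in[0,\kappa]^\Z$ with the following property. Let $\cC,\cC'$ be models in the family, and let $A$ be any pattern with
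\begin{equation}\label{DensityCond}
D^-(A)>d(\cC)+d(\cC').
\end{equation}
Then there are $C,\theta>0$, depending on $\cC,\cC',A$ and the grid, such that for all $x\in\cC$, $y\in\cC'$, $t\in\R$ and $0<\eta\le1$, the inequalities
\[
|x(t_n)-y(t_n)|\le\eta\quad\text{for all $n\in A$ with }|n-t|\le1+\log(1/\eta)
\]
imply $|x(t)-y(t)|\le C\eta^\theta$. In particular, after enlarging $C$,
\begin{equation}\label{Holder}
\|x-y\|_\R\le C\Big(\sup_{n\in A}|x(t_n)-y(t_n)|\Big)^{\theta}.
\end{equation}
Moreover, almost every $u$ has the weaker property that, whenever (\ref{DensityCond}) holds, signals $x\in\cC$ and $y\in\cC'$ with equal samples on the pattern $A$ are equal.
\end{theorem}

Condition (\ref{DensityCond}) does not involve the bandwidths of the models. The next three subsections prove the theorem.

\subsection{Nondegenerate windows}

A bandlimited signal that is visible at one instant cannot decay at an exponential rate over many scales. It also cannot have many zeros of high order. The following lemma, proved in Appendix~\ref{AppWindow}, combines these facts.

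\begin{lemma}\label{LemWindow}
For $\sigma>0$ and $0<\delta<1$ there is an integer $m$ such that, for every $\gamma>0$, there are integers $K,\ell_0$ with the following property. Let $\ell\ge\ell_0$ be an integer and let $z\in\cB_\sigma$ satisfy $\|z\|_{I_0}\ge2^{-\ell}$. Then there is an integer $T\in[\ell,K\ell]$ such that
\begin{equation}\label{Nondeg}
\min_{t\in I_n}\ \max_{0\le k\le m}|z^{(k)}(t)|\ge2^{-\gamma T}
\end{equation}
for all but at most $\delta T$ of the integers $n\in[-T,T)$.
\end{lemma}

It matters that $m$ does not depend on $\gamma$, because we will choose $\gamma$ in terms of $m$.

\subsection{Sampling near one instant}

The next proposition is the central step. It concerns windows centered at the origin, so it does not need translation invariance.

\begin{proposition}\label{PropCore}
Let $\cZ\subset\cB_\sigma$ and $d(\cZ)<\lambda\le1$. There are $c>0$, integers $K,\ell_0$, and open sets $\cE_T\subset[0,\kappa]^\Z$, defined for integers $T\ge\ell_0$, with the following properties.
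\begin{enumerate}
\item $\cE_T$ depends only on the offsets $u_n$ with $-T\le n<T$, and $\Pr(\cE_T)\le2^{-cT^2}$.
\item Let $\ell\ge\ell_0$ be an integer. Suppose that $u\notin\cE_T$ and $|A\cap[-T,T)|\ge2\lambda T$ for all integers $T\in[\ell,K\ell]$. Then every $z\in\cZ$ with
\[
|z(t_n)|\le2^{-K\ell}\quad\text{for all }n\in A\cap[-K\ell,K\ell)
\]
satisfies $\|z\|_{I_0}<2^{-\ell}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Parameters.} Choose $\mu$ with $d(\cZ)<\mu<\lambda$, and then $0<\delta<1/10$ with
\begin{equation}\label{Slack}
c_0=(\lambda-2\delta)(1-6\delta)-\mu>0 .
\end{equation}
Take $m$ from Lemma~\ref{LemWindow} and put $S=\lceil m/\delta\rceil$. Choose $0<\eps\le1$ so that the inner limit in (\ref{DefDim}) is less than $\mu$ for $\eps$ and for all smaller values. Put $\gamma=\eps\delta^S$ and take $K$ from Lemma~\ref{LemWindow}. For a window size $T$ we use the precisions
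\[
j_s=\eps\delta^sT,\qquad 0\le s\le S .
\]
All of them are at least $\gamma T$. Statements below about large $T$ or large $j_s$ are therefore ensured by increasing $\ell_0$. For large $T$ and each $s<S$, fix a set $\cG_s\subset\cZ$ with
\[
|\cG_s|\le2^{2\mu Tj_s}
\]
such that every member of $\cZ$ is within $2^{1-j_s}$ of a member of $\cG_s$ on $[-T,T]$.

\emph{The exceptional offsets.} For $g\in\cB_\sigma$ define the open set
\[
F(g,j)=\bigcup_{k=0}^{m-1}\Big\{t\in\R:\ |g^{(k)}(t)|<2^{-(1-\delta)j},\ \ |g^{(k+1)}(t)|>2^{-2\delta j}\Big\}.
\]
To bound its length in a slot, put $a=2^{-2\delta j}$, $b=2^{-(1-\delta)j}$ and $M=\max(1,\sigma)^{m+1}$. Divide the slot into $\lceil2M/a\rceil$ equal pieces. By (\ref{Bernstein}), if $|g^{(k+1)}|>a$ at one point of a piece, then $|g^{(k+1)}|\ge a/2$ on the whole piece. There $g^{(k)}$ is monotone, and $|g^{(k)}|<b$ on a set of length at most $4b/a$. Thus $F(g,j)\cap I_n$ has length at most $12mMb/a^2=12mM2^{-(1-5\delta)j}$. For large $j$ we obtain
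\begin{equation}\label{OneSample}
\Pr\big(t_n\in F(g,j)\big)\le2^{-(1-6\delta)j}.
\end{equation}

Let $\cE_T$ be the event that, for some $s<S$ and some $g\in\cG_s$, we have $t_n\in F(g,j_s)$ for at least $2(\lambda-2\delta)T$ integers $n\in[-T,T)$. This event is open. There are at most $2^{2T}$ choices for the set of integers. Independence, (\ref{Slack}) and (\ref{OneSample}) give
\[
\Pr(\cE_T)\le\sum_{s<S}2^{2T}\,2^{2\mu Tj_s}\,2^{-2(\lambda-2\delta)(1-6\delta)Tj_s}\le S\,2^{2T-2c_0\gamma T^2}.
\]
This proves part 1 with $c=c_0\gamma$.

\emph{Selecting the precision.} Suppose that $z$ satisfies the hypothesis of part 2, but $\|z\|_{I_0}\ge2^{-\ell}$. Take $T\in[\ell,K\ell]$ from Lemma~\ref{LemWindow}. Let $A'$ be the set of $n\in A\cap[-T,T)$ that satisfy (\ref{Nondeg}). Then $|A'|\ge2\lambda T-\delta T$. For $n\in A'$ define
\[
e_k(n)=-\log|z^{(k)}(t_n)|\in(-\infty,\infty],\qquad 0\le k\le m .
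\]
We know that
\begin{equation}\label{Ends}
e_0(n)\ge K\ell\ge j_0,\qquad \min_{0\le k\le m}e_k(n)\le\gamma T=j_S .
\end{equation}
The $S$ open intervals $(j_{s+1},j_s)$ are disjoint. For each $n$, the numbers $e_k(n)$ meet at most $m$ of them. Hence some interval $(j_{s+1},j_s)$ is met for at most $2Tm/S\le2\delta T$ values of $n$. Fix this $s$, discard those $n$, and write $j=j_s$. At least $2(\lambda-2\delta)T$ indices remain.

For a remaining index, each $e_k(n)$ is either at least $j$ or at most $j_{s+1}=\delta j$. By (\ref{Ends}), the first alternative holds for $k=0$ and the second holds for some $k$. So there is $k<m$, depending on $n$, with
\begin{equation}\label{SimpleZero}
|z^{(k)}(t_n)|\le2^{-j},\qquad |z^{(k+1)}(t_n)|\ge2^{-\delta j}.
\end{equation}

\emph{Passing to the finite set.} Choose $g\in\cG_s$ such that $f=z-g$ satisfies $\|f\|_{[-T,T]}\le2^{1-j}$. We use the standard inequality for intermediate derivatives on an interval $I$ of unit length,
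\[
\|f^{(k)}\|_I\le C_r\big(h^{-k}\|f\|_I+h^{r-k}\|f^{(r)}\|_I\big),\qquad 0\le k<r,\quad 0<h\le1 .
\]
Take $r=\lceil2m/\delta\rceil$ and $h=2^{-j/r}$, and note that $|f^{(r)}|\le2\sigma^r$. This gives
\[
\|f^{(k)}\|_{[-T,T]}\le C'2^{-(1-\delta/2)j},\qquad 0\le k\le m,
\]
with $C'$ independent of $T$. For large $j$, (\ref{SimpleZero}) now implies $t_n\in F(g,j)$ for every remaining index. Thus $u\in\cE_T$, which contradicts the assumption.
\end{IEEEproof}

\subsection{Sampling at all instants}

For $q\in\Z$ let $u^{(q)}=(u_{n+q})_{n\in\Z}$. Uniform stability requires offsets all of whose shifts avoid the exceptional sets.

\begin{lemma}\label{LemLLL}
For $i=1,2,\dots$, let $(\cE^i_T)_{T\ge\ell_i}$ be open sets that satisfy part 1 of Proposition~\ref{PropCore} with constants $c_i>0$. There are integers $T_i\ge\ell_i$ and a sequence $u\in[0,\kappa]^\Z$ such that $u^{(q)}\notin\cE^i_T$ for all $i$, all $T\ge T_i$ and all $q\in\Z$.
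\end{lemma}

\begin{IEEEproof}
Choose $T_i\ge\max(\ell_i,40)$ so that $c_iT^2\ge T+i$ for $T\ge T_i$. For $T\ge40$, let $U_{T,q}$ be the event that $u^{(q)}\in\cE_T^i$ for some $i$ with $T_i\le T$. It is open, has probability at most $2^{-T}$, and depends only on the offsets with indices in $[q-T,q+T)$.

We use the Lov\'asz local lemma \cite{AS} in the following form. Consider finitely many events determined by independent variables, and call two of them neighbors if they share a variable. Suppose that there are weights $\xi(U)\in(0,1)$ with $\Pr(U)\le\xi(U)\prod_{U'}(1-\xi(U'))$, where $U'$ runs over the neighbors of $U$. Then with positive probability none of the events occurs.

Give $U_{T,q}$ the weight $2^{-T/2}$. For each $T'$ it has at most $2(T+T')\le TT'$ neighbors of the form $U_{T',q'}$. We have $1-\xi\ge2^{-2\xi}$ for $0\le\xi\le1/2$, and $\sum_{T'\ge40}T'2^{-T'/2}<1/4$. Therefore
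\[
2^{-T/2}\prod_{T'\ge40}\big(1-2^{-T'/2}\big)^{TT'}\ge2^{-T/2}\,2^{-T/2}\ge\Pr(U_{T,q}).
\]
So any finitely many of the events can be avoided. Their complements are closed in the compact space $[0,\kappa]^\Z$, and hence all of them can be avoided.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ThMain}]
For each pair $\cC,\cC'$ in the family, choose $a\ge1$ and $\sigma$ such that $\cZ=(\cC-\cC')/a$ lies in $\cB_\sigma$. This set is translation invariant, and $d(\cZ)\le d(\cC)+d(\cC')$ by (\ref{DimRules}). Apply Proposition~\ref{PropCore} to each pair and each rational $\lambda$ with $d(\cC)+d(\cC')<\lambda\le1$. This gives countably many sequences of exceptional sets. Take $u$ from Lemma~\ref{LemLLL}.

Given $\cC,\cC'$ and $A$, choose such a $\lambda$ below $D^-(A)$. For large $T$ we have $|A\cap[q-T,q+T)|\ge2\lambda T$ for all $q\in\Z$. We may thus apply part 2 of the proposition to the offsets $u^{(q)}$, the pattern $A-q$ and the function $(x-y)(q+\cdot)/a$. There is $\ell_1$, independent of $q,x,y$, such that for every integer $\ell\ge\ell_1$,
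\[
\max_{n\in A,\ |n-q|\le K\ell}|x(t_n)-y(t_n)|\le2^{-K\ell}\quad\Longrightarrow\quad\|x-y\|_{I_q}\le a2^{-\ell}.
\]
Put $q=\lfloor t\rfloor$, $\theta=1/K$ and $\ell=\lfloor\theta\log(1/\eta)\rfloor$. If $\ell\ge\ell_1$, the implication gives $|x(t)-y(t)|\le2a\eta^\theta$. Otherwise $\eta^\theta\ge2^{-\ell_1}$, and the bound $|x-y|\le a$ suffices with $C=2^{\ell_1+1}a$.

For the last assertion we use the Borel--Cantelli lemma. Almost every $u$ lies in only finitely many sets of each sequence $(\cE_T)$. If $x$ and $y$ have equal samples, Proposition~\ref{PropCore} gives $\|x-y\|_{I_0}\le a2^{-\ell}$ for all large $\ell$. Hence $x=y$ on $I_0$, and by analyticity everywhere.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model-Blind Reconstruction}\label{SecRec}

\subsection{Conditions for blind recovery}

Fix the grid of Theorem~\ref{ThMain} and a pattern $A$. The samples are injective on the union of all models in the family with dimension rate below $D^-(A)/2$. A signal in this union is therefore determined without identifying its model.

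The family can be chosen once for all models that have an algorithmic description. Consider a program that, given integers $T$ and $j$, prints a finite list of rational polynomials. Given integers $a$ and $\sigma$, take all $x\in a\cB_\sigma$ such that, for every $T$ and $j$, each translate of $x$ is within $2^{-j}$ on $[-T,T]$ of a polynomial in the list. This set is a model whose covering numbers are bounded by the lengths of the lists. There are only countably many such models, so one grid serves them all.

Since every dense enough pattern works, recovery also survives damage to the samples. Erasing samples of upper density at most $\zeta$ leaves a pattern of lower density at least $D^-(A)-\zeta$. If instead these samples are altered arbitrarily, at unknown positions, then any two admissible explanations of the data agree on a pattern of lower density at least $D^-(A)-2\zeta$. Within a model $\cC$ of the family, the signal remains unique as long as the relevant quantity exceeds $2d(\cC)$.

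\subsection{Reduction to a finite problem}

Let $x$ belong to a model $\cC$ of the family with $2d(\cC)<D^-(A)$. Suppose that the samples are known with errors of at most $\eta/4$, where $0<\eta\le1/2$. To estimate $x$ on the slot $I_q$, put $T=3+\log(1/\eta)$ and proceed as follows.
\begin{enumerate}
\item Take a finite subset of $\cC$ that approximates every member to within $\eta/4$ on $[q-T,q+T]$.
\item Find an element $g$ of this subset that is within $\eta/2$ of the data at all sampling times in this window.
\item Output $g$ on $I_q$.
\end{enumerate}
The element closest to $x$ passes step 2. Any element that passes is within $\eta$ of $x$ at those sampling times, so Theorem~\ref{ThMain} gives $\|g-x\|_{I_q}\le C\eta^\theta$. By (\ref{DefDim}), the subset can be chosen with $2^{O(\log^2(1/\eta))}$ elements. Translates of one subset serve all slots. The number of candidates tested is thus linear in the length of the record and quasi-polynomial in $1/\eta$.

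%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability in Energy and Multi-Coset Sampling}\label{SecEnergy}

\subsection{The secant rate}

In this section $\cC$ is any class of finite-energy signals with a common bandwidth. It need not be bounded or translation invariant. Following \cite{ME}, a set $R$ is \emph{stable} for $\cC$ if there are $0<\alpha\le\beta<\infty$ with
\begin{equation}\label{Frame}
\alpha\|x-y\|_{L^2}^2\le\sum_{r\in R}|x(r)-y(r)|^2\le\beta\|x-y\|_{L^2}^2,\qquad x,y\in\cC .
\end{equation}
This condition does not depend on the size of $x-y$, so we normalize the differences. Put
\[
w(t)=(1+|t|)^{3/4},\qquad z^*(q)=\sup_{t\in\R}\frac{|z(q+t)|}{w(t)} .
\]
The function $z^*$ is a maximal function of Peetre type. Define
\[
\cS(\cC)=\Big\{\frac{z(q+\cdot)}{z^*(q)}:\ z\in\cC-\cC,\ z\ne0,\ q\in\Z\Big\},
\]
and call $\hat d(\cC)=d(\cS(\cC))$ the \emph{secant rate} of $\cC$.

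\begin{theorem}[Stability in energy]\label{ThEnergy}
\mbox{}
\begin{enumerate}
\item Given countably many classes as above, the grid of Theorem~\ref{ThMain} can be chosen so that, for each class $\cC$, every pattern with $D^-(A)>\hat d(\cC)$ gives a stable set for $\cC$.
\item Let $\hat d(\cC)<\lambda\le1$. For a period $L$, put $p=\lceil\lambda L\rceil$ and $A=\{n:\lfloor(n+1)p/L\rfloor>\lfloor np/L\rfloor\}$. Draw $u_0,\dots,u_{L-1}$ independently and uniformly from $[0,\kappa]$, and repeat them periodically. There is $c'>0$ such that, for all large $L$, the resulting union of $p$ cosets of $L\Z$ is stable for $\cC$ with probability at least $1-2^{-c'L^2}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\sigma$ bound the type of the signals, and put $\psi(t)=\frac12\sinc(t/2)$. Then $|\psi|w\le1$ on $\R$ and $\psi\ge1/\pi$ on $I_0$. Hence $\cZ=\psi\,\cS(\cC)$ lies in $\cB_{\sigma+\pi/2}$, and $d(\cZ)\le\hat d(\cC)$.

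1) In Lemma~\ref{LemLLL}, include the exceptional sets for these $\cZ$ and all rational $\lambda\in(\hat d(\cC),1]$. Let $z=x-y\ne0$ and put
\[
m_q=\max\{|z(t_n)|:\ n\in A,\ |n-q|\le K\ell\}.
\]
For large $\ell$, Proposition~\ref{PropCore} applies at every $q\in\Z$, as in the proof of Theorem~\ref{ThMain}. If $m_q\le2^{-K\ell}z^*(q)$, it gives $\|z\|_{I_q}\le\pi2^{-\ell}z^*(q)$. Otherwise $\|z\|_{I_q}\le2z^*(q)\le2^{K\ell+1}m_q$. In both cases
\begin{equation}\label{LocalEnergy}
\|z\|_{I_q}^2\le\pi^24^{-\ell}z^*(q)^2+4^{K\ell+1}m_q^2 .
\end{equation}

Let $V=\sum_q\|z\|_{I_q}^2$. We have $\|z\|_{I_q}^2\le2\int_{I_q}(z^2+z'^2)$ and $\|z'\|_{L^2}\le\sigma\|z\|_{L^2}$, so
\[
\|z\|_{L^2}^2\le V\le2(1+\sigma^2)\|z\|_{L^2}^2 .
\]
This already gives the upper bound in (\ref{Frame}). Next, $z^*(q)^2\le4\sum_nw(n)^{-2}\|z\|_{I_{q+n}}^2$, and $w^{-2}$ is summable. Thus $\sum_qz^*(q)^2\le C_0V$ with an absolute constant $C_0$. Fix $\ell$ so large that $\pi^24^{-\ell}C_0\le1/2$. Summing (\ref{LocalEnergy}) over $q$ gives
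\[
V\le2\cdot4^{K\ell+1}(2K\ell+1)\sum_{n\in A}|z(t_n)|^2,
\]
which proves the lower bound.

2) The preceding argument used only one large value of $\ell$. Apply Proposition~\ref{PropCore} with a rate $\lambda'\in(\hat d(\cC),\lambda)$, and take $\ell=\lfloor L/2K\rfloor$. Any $2T$ consecutive integers contain at least $2\lambda T-1$ elements of $A$, which exceeds $2\lambda'T$ for large $T$. For $T\le K\ell$, any $2T$ consecutive offsets are independent. Hence the probability that $u^{(q)}\in\cE_T$ for some $0\le q<L$ and some $T\in[\ell,K\ell]$ is at most $L^22^{-c\ell^2}$. Outside this event, periodicity gives (\ref{LocalEnergy}) for all $q$, and we conclude as before.
\end{IEEEproof}

\subsection{Applications}

Let $\Phi$ be a finite set of at least $2N$ admissible pulses, and suppose that the functions $\varphi(t-k\Delta)$, with $\varphi\in\Phi$ and $k\in\Z$, are orthonormal. Root-raised-cosine pulses in disjoint channels are an example. The \emph{frequency hopping} class $\cH$ consists of the finite-energy combinations that use at most $N$ pulses at each time $k\Delta$. The active channels are unknown and may change at every symbol.

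For one admissible pulse $\varphi$, let $\cF$ consist of the signals $\sum_ka_k\varphi(t-\tau_k)$ with square-summable amplitudes and with real delays at least $\Delta$ apart. This class has rate of innovation $2/\Delta$ in the sense of \cite{VMB}.

\begin{proposition}\label{PropSecant}
\mbox{}
\begin{enumerate}
\item $\hat d(\cM)\le2NB$.
\item $\hat d(\cH)\le2N/\Delta$. Every separated set that is stable for $\cH$ has lower density at least $2N/\Delta$.
\item $\hat d(\cF)\le4/\Delta$, provided that $\Delta$ exceeds a constant depending only on $\varphi$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{AppSecant}. Table~\ref{TableRates} collects the resulting rates. Its first row recovers the rate of \cite{ME}. By part 2, the rate in the second row is also the exact infimum. If a listed rate is not below one sample per time unit, a finer grid is used.

\begin{table}[h]
\caption{Point sampling succeeds at every rate above the listed value}
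\label{TableRates}
\centering
\begin{tabular}{|l|c|l|}
\hline
Signal class & Rate & Stability\\
\hline
Multi-band, $\cM$ & $2NB$ & energy, (\ref{Frame})\\
Frequency hopping, $\cH$ & $2N/\Delta$ & energy, (\ref{Frame})\\
Well-separated pulses with real delays, $\cF$ & $4/\Delta$ & energy, (\ref{Frame})\\
Bounded pulse trains with no separation, $\cP$ & $4\rho$ & H\"older, (\ref{Holder})\\
Finite-alphabet pulse trains on a lattice & $0$ & H\"older, (\ref{Holder})\\
$\cM_1$ after the distortions of Proposition~\ref{PropDim} & $2NB$ & H\"older, (\ref{Holder})\\
Any model $\cC$ & $2d(\cC)$ & H\"older, (\ref{Holder})\\
\hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For bounded, translation-invariant classes of real bandlimited signals, point samples at any rate above twice the dimension rate determine every signal, with uniform H\"older stability. One perturbed grid serves any countable family of such classes, and on this grid a pattern only needs to be dense enough. Multi-band signals show that the factor two is optimal as a general bound. Above the secant rate, sampling is stable in energy and can be carried out with finitely many uniform samplers.

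We did not give an explicit universal grid, and we did not determine the best H\"older exponent of a given model. Both questions remain open, as does the design of fast decoders for the nonlinear classes in Table~\ref{TableRates}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices

\section{Proof of Lemma~\ref{LemWindow}}\label{AppWindow}

The constants $c_1,\dots,c_4$ below depend only on $\sigma$. Choose $t_*\in I_0$ with $|z(t_*)|\ge2^{-\ell}$. Put $v=-\log|z|$, which is nonnegative on $\R$.

\emph{Choice of the window.} Apply (\ref{Poisson}) to $z(\cdot+\ii\ell/2)$ at the point $t_*-\ii\ell/2$. Then apply it to $z$ on the line of height $\ell/2$. Poisson kernels form a semigroup under convolution, so
\[
\ln|z(t_*)|\le\sigma\ell+\frac1\pi\int_\R\frac{\ell\,\ln|z(t)|}{\ell^2+(t-t_*)^2}\,dt .
\]
Since $\ell^2+(t-t_*)^2\le3(\ell^2+t^2)$, it follows that
\[
\int_\R\frac{v(t)}{\ell^2+t^2}\,dt\le c_1 .
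\]
Let $T_i=2^i\ell$ for $i\ge0$. For every $t$ we have $\sum_{i:T_i\ge|t|}T_i^{-2}\le3/(\ell^2+t^2)$. Therefore
\[
\sum_{i\ge0}\frac1{T_i^2}\int_{-T_i}^{T_i}v(t)\,dt\le3c_1 .
\]
Put $i_0=\lceil72c_1/(\gamma\delta)\rceil$ and $K=2^{i_0}$. Some $T=T_i$ with $i<i_0$ satisfies $\int_{-T}^Tv\le\gamma\delta T^2/24$. Call a slot \emph{weak} if $\|z\|_{I_n}<2^{-\gamma T/12}$. Each weak slot contributes at least $\gamma T/12$ to the integral. Hence at most $\delta T/2$ slots in $[-T,T]$ are weak.

\emph{The total number of zeros.} Apply Jensen's formula on the disc of radius $8T$ about $t_*$. By (\ref{Bernstein}), the number of zeros of $z$ within distance $4T$ of $t_*$, counted with multiplicity, is at most $8\sigma T\log e+\ell\le c_2T$. We set
\[
m=\lceil24c_2/\delta\rceil,
\]
which does not depend on $\gamma$.

\emph{Degenerate slots are close to many zeros.} Suppose that a slot $I_n\subset[-T,T]$ is not weak but violates (\ref{Nondeg}) at a point $t$. Let $J(r)$ be the mean of $\log|z|$ over the circle of radius $r$ about $t$, and put $h=2^{-\gamma T/m}$. The Taylor series at $t$ and (\ref{Bernstein}) give $|z|\le(e+e^\sigma)2^{-\gamma T}$ on the circle of radius $h$. Thus
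\[
J(h)\le-\gamma T+c_3 .
\]

The function $2\sigma\log e-\log|z|$ is superharmonic, and it is nonnegative on the closed disc of radius $2$ about $t$. Since the slot is not weak, this function is at most $2\sigma\log e+\gamma T/12$ at some point within distance $1$ of $t$. At such a point the Poisson kernel of the disc, relative to normalized arc length, is at least $1/3$. Consequently
\[
J(2)\ge-\gamma T/4-c_4 .
\]
Let $\nu$ be the number of zeros within distance $2$ of $t$. Jensen's formula gives $J(2)-J(h)\le\nu\log(2/h)$, so
\[
\nu\ge\frac{3\gamma T/4-c_3-c_4}{1+\gamma T/m}\ge\frac m2
\]
once $\ell_0$ is large enough. These zeros lie within distance $4T$ of $t_*$, and any point of the plane is within distance $2$ of at most six slots. The number of such slots is therefore at most $12c_2T/m\le\delta T/2$. Together with the weak slots, this gives at most $\delta T$ exceptions. \hfill\IEEEQED

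\section{Proof of Proposition~\ref{PropDim}}\label{AppDim}

For use in Appendix~\ref{AppSecant}, we prove parts 1 and 2 for signals that may grow like $w(t)=(1+|t|)^{3/4}$. Note that $w(s+t)\le w(s)w(t)$, and that $\int w|\varphi|<\infty$ for every admissible pulse $\varphi$.

\subsection{Pulse trains}\label{AppTrain}

We allow $|a_k|\le b\,w(\tau_k)$ in (\ref{Train}). Let $\chi\in\{0,1,2\}$ be the number of unrestricted real parameters per pulse. Fix $0<\beta<1$ and $\eps>0$, put $j=\eps T$, and let $T$ be large. Call a pulse \emph{near} if $|\tau_k|\le(1+2\beta)T$, and \emph{far} otherwise.

There are at most $2(1+2\beta)\rho T+b$ near pulses. Round their real parameters, and the offset of the lattice if there is one, to multiples of $2^{-j}T^{-3}$. This changes their sum by at most $2^{-j-1}$. Each real parameter costs $j+O(\log T)$ bits. The discrete data cost $O(\log T)$ bits per pulse. The near pulses are therefore described by
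\[
2(1+2\beta)\chi\rho\,Tj+O(T\log T)
\]
bits.

Let $\nu$ run over all terms of (\ref{Admissible}) for all pulses of $\Phi$. The far pulses sum to $\sum_\nu e^{\ii\omega_\nu t}G_\nu(t)$, where
\[
G_\nu(t)=\sum_ka_ke^{-\ii\omega_\nu\tau_k}r_\nu(t-\tau_k)
\]
and $k$ runs over the far pulses of the corresponding shape. For complex $t$ with $|t|\le(1+\beta)T$ we have $|t-\tau_k|\ge\beta|\tau_k|/3$. Also $\sum_{|\tau_k|>T}w(\tau_k)\tau_k^{-2}=O(T^{-1/4})$. Hence, for large $T$, each $G_\nu$ is analytic and bounded by $1$ on this disc. Its $n$th Taylor coefficient in the variable $t/T$ is at most $(1+\beta)^{-n}$ in modulus. It suffices to keep $O(j/\beta)$ coefficients, each to $O(j)$ bits, to determine the far sum within $2^{-j-1}$ on $[-T,T]$.

Altogether the ratio in (\ref{DefDim}) is at most $(1+2\beta)\chi\rho+C_\beta\eps+o(1)$, with $C_\beta$ independent of $\eps$. Letting $T\to\infty$, then $\eps\to0$, and then $\beta\to0$ gives the bound $\chi\rho$.

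\subsection{Multi-band signals}\label{AppBands}

Consider the finite-energy signals $f$ with $|f|\le w$ whose spectrum lies in at most $N'$ subintervals of $[-1/2,1/2]$ of total length at most $\Omega$. We show that this set has dimension rate at most $\Omega$. Part 1 is the case $N'=N$, $\Omega=NB$.

Fix $0<\beta<1/2$. Take a partition of unity on the frequency axis by translates of a symmetric trapezoid, with the $i$th one supported on $[i\beta-\beta^2,(i+1)\beta+\beta^2]$. It splits $f$ into complex components $f_i$ with $f_{-i-1}=\overline{f_i}$ and $|f_i|\le C_\beta w$. At most $\Omega/\beta+3N'$ components are nonzero. With $\beta'=\beta+4\beta^2$, the sampling theorem gives
\[
f_i(t)=\sum_kf_i(k/\beta')\,\psi_i(t-k/\beta').
\]
Here the spectrum of $\psi_i$ is a trapezoid that equals $1/\beta'$ on the $i$th support and vanishes at distance $\beta^2$ from it. In $f=2\sum_{i\ge0}\operatorname{Re}f_i$, each complex term gives two real admissible pulses, $\operatorname{Re}\psi_i$ and $\operatorname{Im}\psi_i$.

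So $f$ is a pulse train on the lattice $\Z/\beta'$, with shapes from a fixed finite set and with $\rho=(\Omega/\beta+3N')\beta'$. By Appendix~\ref{AppTrain}, the dimension rate is at most this $\rho$, which tends to $\Omega$ as $\beta\to0$.

\subsection{Polynomial distortion}

The set $\cC'$ is translation invariant and uniformly bounded, and its members have bounded type. By (\ref{Bernstein}), the output on $[-T,T]$ is a Lipschitz function of the input on $[-T-r,T+r]$, of the delays and of the coefficients. The Lipschitz constant does not depend on $T$. Hence, for some constant $c$,
\[
\log\cov(\cC';T,j)\le\log\cov(\cC;T+r,j+c)+O(j),
\]
which proves part 3. \hfill\IEEEQED

\section{Proof of Proposition~\ref{PropSecant}}\label{AppSecant}

Every normalized difference $f$ has finite energy and satisfies $|f|\le w$.

1) The spectrum of $f$ lies in at most $2N$ intervals of total length at most $2NB$. Appendix~\ref{AppBands} gives the bound.

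2) The function $f$ is a pulse train on a translate of $\Delta\Z$, with at most $2N$ pulses at each lattice point. By orthonormality, the amplitude of $\varphi(t-\tau)$ is at most $\int w(t)|\varphi(t-\tau)|\,dt\le Cw(\tau)$ in modulus. Appendix~\ref{AppTrain} gives $\hat d(\cH)\le2N/\Delta$.

Conversely, let $R$ be separated with $D^-(R)<2N/\Delta$. For some $\beta>0$ there are intervals $I$, of arbitrarily large length $T$, that contain fewer than $2N(1-3\beta)T/\Delta$ points of $R$. Fix $2N$ shapes in $\Phi$. Take all pulses of these shapes that are centered in $I$ at distance at least $\beta T$ from its ends. For large $T$ they outnumber $R\cap I$. Some combination $z$ of unit energy therefore vanishes on $R\cap I$, and $z\in\cH-\cH$. The Cauchy--Schwarz inequality and the decay of the pulses give
\[
\sum_{r\in R\setminus I}|z(r)|^2=O\big(T\cdot(\beta T)^{-3}\big)\to0 .
\]
Thus the lower bound in (\ref{Frame}) fails.

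3) Assume $\Delta\ge8$. Pair a delay of one signal with a delay of the other whenever they are at most $\Delta/4$ apart. This divides the delays into clusters of one or two points, and different clusters are more than $\Delta/4$ apart. Define
\[
\varphi_h=\frac{\varphi(\cdot-h)-\varphi}{\min(h,1)}\quad(h>0),\qquad\varphi_0=-\varphi' .
\]
Let $\tau_k$ be the left point of the $k$th cluster and let $h_k\in[0,\Delta/4]$ be its diameter. Then $f=\sum_kf_k$, where
\[
f_k=a_k\varphi(\cdot-\tau_k)+a_k'\varphi_{h_k}(\cdot-\tau_k),
\]
and $a_k'=0$ if $h_k=0$. Put $s_k=|a_k|+|a_k'|$, and let $\varrho_k(t)$ be the distance from $t$ to the cluster. There are $c,C>0$, depending only on $\varphi$, such that
\begin{equation}\label{Cluster}
|f_k(t)|\le\frac{Cs_k}{(1+\varrho_k(t))^2},\qquad\max_{\varrho_k(t)\le1}|f_k(t)|\ge cs_k .
\end{equation}
The first bound holds because $\varphi$ and $\varphi'$ are $O(|t|^{-2})$. For the second, note that $\varphi$ and $\varphi_h$ are linearly independent for every $h\ge0$, as their Fourier transforms show. By analyticity they remain independent on $[-1,1]$. Continuity in $h$ then gives the bound on any compact range of $h$. For large $h$ the two pulses are far apart, and the one with the larger amplitude dominates near its own delay.

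Let $M=\sup_ks_k/w(\tau_k)$, which is finite. For a given $k$, choose $t$ attaining the maximum in (\ref{Cluster}). Then $|t-\tau_k|\le\Delta$, and $\varrho_{k'}(t)\ge|\tau_k-\tau_{k'}|/4$ for $k'\ne k$. Hence
\[
cs_k\le|f(t)|+\sum_{k'\ne k}|f_{k'}(t)|\le w(\tau_k)\big(w(\Delta)+C'\Delta^{-5/4}M\big),
\]
where $C'$ depends only on $\varphi$. If $C'\Delta^{-5/4}\le c/2$, this gives $M\le2w(\Delta)/c$, uniformly over $\cS(\cF)$.

We now repeat the count of Appendix~\ref{AppTrain} with clusters in place of pulses. A near cluster is described by $(a_k,\tau_k)$ if it has one point, and by $(a_k,a_k',\tau_k,h_k)$ if it has two. The map $h\mapsto\varphi_h$ is Lipschitz in the supremum norm, so the same rounding applies. This uses two real parameters per delay, and there are at most $2T/\Delta+2$ delays in an interval of length $T$. For the far clusters, $\varphi_h$ has the form (\ref{Admissible}) with the same frequencies as $\varphi$, and its rational coefficients are $O(|t|^{-2})$ uniformly for $0\le h\le\Delta/4$. Their cost is again $O(j^2)$ bits for fixed $\beta$. We conclude that $\hat d(\cF)\le4/\Delta$. \hfill\IEEEQED

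%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
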